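\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{thm}{Theorem}
\newtheorem{defn}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{ex}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\title{Pointwise and Uniform Approximation of Value Functions by Determinant Maximization, with Performance Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Jones and Peet proved that a sequence of Sum-Of-Squares (SOS) programs approximates the value function of a finite-horizon optimal control problem in the $L^1$ norm, provided that no trajectory from the region of interest can leave the state constraint set. We strengthen the conclusion and remove the hypothesis by changing the program: we search for the logarithm of an SOS polynomial and maximize the determinant of its Gram matrix. For any problem with polynomial data and compact state and input sets, one convex program per degree $d$ yields a smooth lower bound, and these bounds converge at \emph{every} point to the relaxed value function. Their sublevel sets converge in the Hausdorff metric. The relaxed and original value functions agree under the usual convexity condition. Under the hypothesis of Jones and Peet, or under an inward pointing condition, a sufficiently large fixed tuning parameter gives \emph{uniform} convergence to the original value function at the rate $O(\log^2d/d)$, without any differentiability assumption. A second convex program then returns a polynomial lower bound of the same accuracy. In the worst case this rate is optimal up to the logarithmic factor. Finally, under the hypothesis of Jones and Peet, we obtain a sampled controller that is within $O(\log d/\sqrt d)$ of optimal from every initial state in the region of interest.
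\end{abstract}

\section{Introduction}
Consider the Optimal Control Problems (OCPs), one for each initial condition $(x,t)$, given by
\begin{align}
&V(x,t):=\inf_{\mathbf u}\Big\{\int_t^Tc(\xi(s),\mathbf u(s),s)\,ds+g(\xi(T))\Big\},\label{ocp}\\
&\dot\xi=f(\xi,\mathbf u),\quad \xi(t)=x,\quad(\xi(s),\mathbf u(s))\in\Omega\times U.\nonumber
\end{align}
The function $V$ is the Value Function (VF). It is rarely smooth, and state constraints can make it discontinuous or infinite. Lower bounds on $V$ come from relaxing the Hamilton-Jacobi-Bellman equation to the dissipation inequalities
\begin{equation}\label{diss}
\nabla_tS+c+\nabla_xS^Tf\ge0,\qquad S(\cdot,T)\le g,
\end{equation}
imposed for $x\in\Omega$, $u\in U$ and $t\in[0,T]$.

Jones and Peet~\cite{JP} maximize a weighted integral over $\Lambda\times[0,T]$ among polynomials $S$ for which~\eqref{diss} has an SOS certificate of degree $d$. Their main result is that the maximizers converge to $V$ in the weighted $L^1$ norm if the following holds.
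\begin{enumerate}
\item[(R)] Every trajectory that starts in $\Lambda\subseteq\Omega$, under any input with values in $U$, remains in $\Omega$ for $T$ units of time.
\end{enumerate}
They deduce that sublevel sets converge in volume. Condition (R) makes the state constraint inactive. Moreover, $L^1$ convergence says nothing about a given initial state, and it is much weaker than the $W^{1,\infty}$ convergence needed by the performance bound of~\cite{JP}. We therefore ask two questions.
\begin{enumerate}[label={\bfseries Q\arabic*:},leftmargin=*]
\item Can a single convex program give a lower bound that is accurate at all points at once, even when the state constraint is active?
\item Does its solution give a nearly optimal controller from every initial state?
\end{enumerate}

\subsection{\textbf{Q1}: Sub-Value Functions That Are Accurate Everywhere}
Vinter~\cite{Vinter} identified the relaxed value of an OCP with the supremum of smooth sub-solutions. Lasserre, Henrion, Prieur and Tr\'elat~\cite{LHPT} obtained convergent SOS bounds for one prescribed initial state, allowing state constraints. A new state requires a new program. Rates for an averaged objective have been proved for discounted problems under differentiability assumptions on the VF. Korda, Henrion and Jones~\cite{KHJ} obtained $O(1/\log\log d)$, and Schlosser, Tacchi and Lazarev~\cite{STL} obtained logarithmic and, under further assumptions, algebraic rates. Sharp rates for static polynomial optimization were found recently~\cite{ZG,Betal}. These concern objectives of fixed degree, whereas approximations of a VF have growing degree.

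Uniform accuracy is hard to ask for, because the objective $\sup(V-S)$ involves the unknown $V$. One can add a Lipschitz bound to the program of~\cite{JP}. However, this presupposes that $V$ is Lipschitz, and interpolation then turns an $L^1$ error $\eps$ into a uniform error of order only $\eps^{1/(n+2)}$, where $n$ is the state dimension.

We instead write $S=g+\lambda^{-1}\log W$ with $W$ an SOS polynomial. The inequalities~\eqref{diss} are still linear in $W$. A feasible Gram matrix of maximal determinant dominates \emph{every} other feasible Gram matrix up to a factor that is polynomial in $d$. After taking logarithms, this factor costs only $O(\log d/\lambda)$, at all points simultaneously. The main work is to show that $\lambda$ can be as large as a constant multiple of $d/\log d$.

Our main result, Theorem~\ref{thm:main}, requires only polynomial data and compact $\Omega$ and $U$. For a tuning parameter $\ell$ and large $d$, it places the computed function $S_d$ in the sandwich
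\[
V_M-C\ell\,\frac{\log^2d}{d}\le S_d\le V\quad\text{on }\Omega\times[0,T].
\]
Here $V_M$ is the VF obtained when violations of the state constraint are allowed at the price $M$, with $1\le M\le\ell/C$. Convergence everywhere to the relaxed VF follows. So does a uniform rate under (R) or under an inward pointing condition. To our knowledge, no earlier SOS program for~\eqref{ocp} has such guarantees.

Several ingredients have precedents. An exponential change of variable was combined with SOS for linearly solvable stochastic control in~\cite{HB}. Determinants of Gram matrices serve as volume heuristics in~\cite{MLB}. The domination property is the classical one behind $D$-optimal design~\cite{KW}, and approximation by logarithms of sums of squares follows the pattern of Demailly's theorem~\cite{Dem}. We also use fast decreasing polynomials~\cite{IT}, the polynomial kernel method~\cite{FF,LS}, and the static degree bound of Zhao and Gan~\cite{ZG}. We do not claim uniform convergence for the maximizers of the original $L^1$ program.

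\subsection{\textbf{Q2}: Performance Bounds From Every Initial State}
The bounds in~\cite{JP,JP2} control the loss of a feedback by the $W^{1,\infty}$ error of an approximate VF. For smooth approximations, this error cannot tend to zero if $\nabla V$ has a jump. Feedback laws for nonsmooth VFs are studied in~\cite{KV} by regularizing the VF itself. In Section~\ref{sec:ctrl} we use the standard one-step lookahead policy~\cite{BT}, for which uniform accuracy suffices. Under (R), this yields a loss of $O(\log d/\sqrt d)$ from every point of $\Lambda$.

\section{Notation}
\subsection{Standard Notation}
We write $|\cdot|$ for the Euclidean norm, $r_+=\max(r,0)$, and $\preceq$ for the semidefinite order. Logarithms are natural. The letter $C$ denotes a positive constant that depends only on the problem data and may change between occurrences. Further dependence is shown by a subscript.

\subsection{Non-Standard Notation}
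We set $N=n+1$, $y=(x,t)\in\R^N$ and $\K=\Omega\times[0,T]$. The symbol $\nabla$ is the gradient in $y$. The vector $Z_d(y)$ lists the $\nu\le(d+1)^N$ monomials of degree at most $d$. Fix $R\ge1$ with $\K\times U\subset(-R,R)^{N+m}$, and let $E_j=[-jR,jR]^N$. For a polynomial or power series with coefficients $p_\alpha$, let $\|p\|_R=\sum_\alpha|p_\alpha|R^{|\alpha|}$. This norm is submultiplicative.

\section{Optimal Control Problems}
\begin{defn}\label{def:ocp}
The OCP~\eqref{ocp} is \emph{polynomial} if $c,g,f$ are polynomials, and $\Omega=\{h_\Omega\ge0\}\subset\R^n$ and $U=\{h_U\ge0\}\subset\R^m$ are nonempty and compact, with $h_\Omega,h_U$ polynomials.
\end{defn}
All OCPs below are polynomial. Inputs are measurable, and $V=+\infty$ where no input is admissible. Define
\[
F(y,u)=(f(x,u),1),\quad a(y,u)=c(x,u,t)+\nabla_xg(x)^Tf(x,u).
\]
Let $\Q_d$ be the cone of polynomials in $(y,u)$ of the form
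\[
s_0+s_1h_\Omega+s_2h_U+s_3\,t(T-t),
\]
with each $s_i$ SOS and each summand of degree at most $d$. Let $\Q_d^\Omega$ be the analogous cone in $x$, generated by $h_\Omega$ alone. Substituting $t=T$ and a fixed $u\in U$ maps $\Q_d$ into $\Q_d^\Omega$. Each generator defines a compact set in its own variables, so Putinar's theorem~\cite{Put} applies. We also use the fact that a convex cone in a finite-dimensional space, closed or not, contains the integral of any integrable function with values in it.

In this notation, the feasible set of the SOS program of~\cite{JP} is, up to the convention for counting degrees,
\begin{equation}\label{JPset}
\deg P\le d,\quad F^T\nabla P+c\in\Q_d,\quad g-P(\cdot,T)\in\Q_d^\Omega.
\end{equation}

\section{Penalized Value Functions And Their Properties}
We penalize the largest violation of the state constraint, as in~\cite{ABZ}. Fix a smooth compactly supported $\chi:\R^n\to[0,1]$ that equals one where $\dist(x,\Omega)\le1$. The \emph{truncated system} has vector field $\chi f$, running cost $\chi c$ and no state constraint. Its trajectories $\xi$ exist for all time, and the cost of an input is
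\[
J(y,\mathbf u)=g(x)+\int_t^T\chi(\xi(s))\,a(\xi(s),s,\mathbf u(s))\,ds.
\]
This agrees with the cost in~\eqref{ocp} for admissible inputs.

\begin{defn}
For $M\ge0$ and $y\in\K$, let
\[
V_M(y)=\inf_{\mathbf u}\Big\{J(y,\mathbf u)+M\max_{t\le s\le T}\dist(\xi(s),\Omega)\Big\}.
\]
The \emph{relaxed VF} is $V_\infty=\sup_MV_M$.
\end{defn}
Each $V_M$ is Lipschitz, $V_M$ is nondecreasing in $M$, and $V_\infty\le V$.

The function $V_\infty$ is the value of~\eqref{ocp} over relaxed (measure-valued) inputs. Indeed, relaxed trajectories and costs are limits of ordinary ones, so $V_M$ is at most that value. Conversely, if $V_\infty(y)<\infty$, near-minimizers for $M\to\infty$ have violations tending to zero, and a subsequence converges to an admissible relaxed input of cost at most $V_\infty(y)$. See~\cite{Warga} for these density and compactness theorems. By Filippov's selection lemma, $V_\infty=V$ if the sets $\{(f(x,u),c(x,u,t)+r):u\in U,r\ge0\}$ are convex.

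\subsection{The Relaxed VF Bounds Every Dissipative Function}
\begin{lem}\label{lem:sub}
If $S\in C^2(\R^N)$ satisfies~\eqref{diss}, then $S\le V_\infty$ on $\K$.
\end{lem}
\begin{proof}
Truncated trajectories from $\K$ stay in a fixed compact set. On it, $\nabla_tS+\chi(c+\nabla_xS^Tf)$ and $g-S(\cdot,T)$ are Lipschitz in $x$, uniformly in $(t,u)$, and they are nonnegative for $x\in\Omega$. Hence both are at least $-C_S\dist(x,\Omega)$. Integrating along a trajectory gives $S\le V_M$ with $M=C_S(1+T)$.
\end{proof}
Thus $V_\infty$ is the best limit that any method based on~\eqref{diss} can have.

\subsection{The Penalty Is Often Exact}
Besides (R), we consider the inward pointing condition.
\begin{enumerate}
\item[(I)] Whenever $h_\Omega(x)=0$, there is $u\in U$ such that $\nabla_xh_\Omega(x)^Tf(x,u)>0$.
\end{enumerate}
\begin{lem}\label{lem:exact}
Under (R), $V_1=V$ on $\Lambda\times[0,T]$. Under (I), $V_M=V$ on $\K$ for some finite $M$.
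\end{lem}
\begin{proof}
Under (R), every input is admissible from these points. Under (I), apply Theorem~\ref{thm:BFV} of the Appendix and take $M\ge M_0$.
\end{proof}

\subsection{Penalized VFs Give Lipschitz Sub-Solutions}
\begin{lem}\label{lem:v}
Let $M\ge1$ and $0<r\le1$. There is an $L$-Lipschitz function $v:E_6\to\R$, with $1\le L\le CM$, such that:
\begin{enumerate}
\item $F(y,u)^T\nabla v(y)+a(y,u)\ge0$ for all $u\in U$ and almost every $y\in E_6$ with $\dist(x,\Omega)<r$;
\item $v(x,T)=0$ for all $x$;
\item $g+v\ge V_M-Mr$ on $\K$.
\end{enumerate}
\end{lem}
\begin{proof}
For $t\le T$ define
\[
v_0(y)=\inf_{\mathbf u}\Big\{J(y,\mathbf u)-g(x)+M\max_s(\dist(\xi(s),\Omega)-r)_+\Big\}.
\]
For $t>T$ let $v_0(x,t)=v_0(x,T)+(t-T)\max_{E_6\times U}|a|$. Gronwall's inequality, applied to the same input from two initial conditions, shows that $v_0$ is $L$-Lipschitz on $E_6$ with $L=CM$. Statement 3 for $v_0$ is immediate.

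Suppose $\dist(x,\Omega)<r$ and $t<T$. A constant input $u$ incurs no penalty for a short time $\tau$, so
\[
v_0(y)\le\int_t^{t+\tau}a\,ds+v_0(\xi(t+\tau),t+\tau).
\]
This gives Statement 1 at points of differentiability. For $t>T$, Statement 1 holds because $v_0(\cdot,T)=0$ near $x$.

Finally put $v=\min(v_0,L|T-t|)$. Since $v_0(\cdot,T)\ge0$, Statement 2 holds. Where $\dist(x,\Omega)\le r$ we have $v_0(x,T)=0$, so $v=v_0$ there. Statements 1 and 3 are therefore preserved.
\end{proof}

\section{A Determinant Maximization Problem For Finding VFs}
For $d\in\mathbb N$ and $\lambda>0$, consider
\begin{align}
&\max_{X\succ0}\ \log\det X\quad\text{subject to:}\label{prog}\\
&W=Z_d^TXZ_d,\qquad\tr X\le d^d,\nonumber\\
&F^T\nabla W+\lambda aW\in\Q_{3d},\qquad1-W(\cdot,T)\in\Q^\Omega_{3d}.\nonumber
\end{align}
This is a convex problem with linear matrix inequality constraints, of the type solved by interior point methods in~\cite{VBW}. Its size is comparable to that of~\eqref{JPset} at degree $3d$. It involves no weight and no region of interest. The trace bound serves only to keep the supremum finite.

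By a \emph{solution} we mean any feasible $X$ whose objective is within $1$ of the supremum. Given a solution, with polynomial $W_d$, define
\begin{equation}\label{Sd}
S_d(x,t)=g(x)+\lambda^{-1}\log W_d(x,t).
\end{equation}
Since $X\succ0$, we have $W_d>0$ on $\R^N$. So $S_d$ is smooth, and its gradient is a rational function. Dividing the constraint by $\lambda W_d$ shows that $S_d$ satisfies~\eqref{diss}.

The next lemma explains the choice of objective.
\begin{lem}\label{lem:center}
If $X$ solves~\eqref{prog} and $X'$ is feasible, then $X'\preceq e^2\nu X$. In particular, $Z_d^TX'Z_d\le e^2\nu W_d$ on $\R^N$.
\end{lem}
\begin{proof}
Let $\mu$ be the largest eigenvalue of $X^{-1/2}X'X^{-1/2}$. The matrix $X''=(1-1/\nu)X+X'/\nu$ is feasible, so
\[
e\ge\frac{\det X''}{\det X}\ge\Big(1-\frac1\nu\Big)^{\nu-1}\frac\mu\nu\ge\frac\mu{e\nu}.\qedhere
\]
\end{proof}

\section{Lipschitz Sub-Solutions Can Be Approximated By Feasible Points}\label{sec:approx}
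By Lemma~\ref{lem:center}, it suffices to exhibit one feasible $W$ that is comparable to $e^{\lambda v}$, with $v$ from Lemma~\ref{lem:v}. The difficulty is that $e^{\lambda v}$ varies by factors exponential in $\lambda$, so all errors must be small in the relative sense. We proceed in four steps.
\begin{enumerate}[label=(\Alph*)]
\item We construct a polynomial kernel with exponential decay.
\item We certify positive polynomials whose ratios grow at most exponentially with distance.
\item We certify kernel averages of local inequalities.
\item We apply this to the dissipation inequality for $v$.
\end{enumerate}

\subsection{Existence Of Exponentially Localized Polynomials}
For an integer $i\ge1$ and $s=\sin\varphi$, let
\[
\psi_i(s)=\frac{\sin((2i+1)\varphi)}{(2i+1)\sin\varphi}=\frac1{2i+1}\sum_{|j|\le i}\cos(2j\varphi).
\]
This is an even polynomial in $s$ of degree $2i$. On $[-1,1]$,
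\begin{equation}\label{psi}
|\psi_i(s)|\le\min\Big(1,\frac1{2i|s|}\Big),\qquad\psi_i(s)\ge1-2i^2s^2.
\end{equation}
The following is a simple case of the theory in~\cite{IT}.

\begin{lem}\label{lem:fast}
For $\beta\ge2$ there is an even polynomial $p_\beta$ of degree at most $C\beta\log\beta$ such that $p_\beta(0)=1$, $|p_\beta(s)|\le2e^{-\beta|s|}$ on $[-1,1]$, and $p_\beta(s)\ge1/2$ for $|s|\le1/(24\beta)$.
\end{lem}
\begin{proof}
Choose an integer $I$ with $4\beta\le2^I<8\beta$, and put $p_\beta=\prod_{j=0}^I\psi_{2^j}^{\,2^{I-j}}$. Its degree is $2(I+1)2^I$.

If $2^{-I}\le|s|\le1$, choose $j$ with $1\le2^j|s|<2$. Then $|\psi_{2^j}(s)|\le1/2$, and so
\[
|p_\beta(s)|\le2^{-2^{I-j}}\le2^{-2\beta|s|}\le e^{-\beta|s|}.
\]
For smaller $|s|$, use $|p_\beta|\le1$. For $|s|\le2^{-I}/3$, the lower bound in~\eqref{psi} gives $p_\beta(s)\ge1-4\cdot4^Is^2\ge1/2$.
\end{proof}

\subsection{Polynomials With Controlled Ratios Have Certificates Of Linear Degree}
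The next proof adapts the kernel method of~\cite{FF,LS}, using a norm weighted by the polynomial to be certified. Its last step is the truncation argument of~\cite[Sec.~3]{ZG}.

\begin{prop}\label{prop:ratio}
Let $A\ge1$, $\beta\ge2$, and let $D\ge\beta\log\beta$ be an integer. Suppose $G(y)$ is a polynomial of degree at most $D$ with
\begin{equation}\label{ratio}
0<G(y')\le Ae^{\beta|y-y'|}G(y)\quad\text{for all }y,y'\in E_4.
\end{equation}
Then $G\in\Q_{C_AD}$.
\end{prop}
\begin{proof}
Normalize $\max_{E_4}G=1$ and let $\eta=\frac12\min_{E_4}G$. Then $\eta\ge e^{-C_AD}$, and $G_0=G-\eta$ satisfies~\eqref{ratio} with constant $2A$.

Let $\mathcal T$ be the space of real trigonometric polynomials on $\R^N$ of degree at most $D$ in each variable. The function $\Gamma(\theta)=G_0(4R\cos\theta_1,\dots,4R\cos\theta_N)$ belongs to $\mathcal T$ and satisfies
\[
\Gamma(\theta+z)\le2Ae^{4R\beta|z|}\Gamma(\theta).
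\]
Equip $\mathcal T$ with the norm $\|q\|_\Gamma=\max|q|/\Gamma$. Below, $z$ ranges over $[-\pi,\pi]^N$.

\underline{\textbf{Part 1 of Proof:}} We prove a weighted Bernstein inequality. Let $Y(z)=\prod_ip_{4\pi R\beta}(\sin(z_i/2))$. This is an even trigonometric polynomial of degree at most $CD$, with $Y(0)=1$ and $|Y(z)|\le2^Ne^{-4R\beta|z|}$.

Fix $q\in\mathcal T$ and $\theta$. The trigonometric polynomial $z\mapsto q(\theta+z)Y(z)$ has degree at most $CD$ and is bounded by $C_A\Gamma(\theta)\|q\|_\Gamma$. Its gradient at $0$ is $\nabla q(\theta)$. Bernstein's inequality~\cite{DL} gives $|\nabla q(\theta)|\le C_AD\,\Gamma(\theta)\|q\|_\Gamma$. Integrating along a segment,
\begin{equation}\label{bern}
|q(\theta-z)-q(\theta)|\le C_AD|z|e^{4R\beta|z|}\Gamma(\theta)\|q\|_\Gamma.
\end{equation}

\underline{\textbf{Part 2 of Proof:}} We write $\Gamma$ as an average of squares. Let $I=HD$, where $H$ is a positive integer. Let $j(z)$ be the multiple of $Y(z)\prod_i\psi_I(\sin(z_i/2))^2$ for which $\int j^2=1$.

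Before normalization, this product is at least $1/C$ on $|z|\le1/(CI)$, so its square has integral at least $I^{-N}/C$. Also $Y^2e^{4R\beta|z|}\le C$, and~\eqref{psi} gives
\[
\int|z|\prod_i\psi_I(\sin(z_i/2))^4\,dz\le CI^{-N-1}.
\]
Hence $\int j^2|z|e^{4R\beta|z|}dz\le C/I$. By~\eqref{bern},
\[
\|j^2*q-q\|_\Gamma\le(C_A/H)\|q\|_\Gamma\quad\text{for }q\in\mathcal T.
\]
Fix $H$ so that $C_A/H\le1/2$. Convolution with $j^2$ maps $\mathcal T$ to itself, and it is invertible by a Neumann series. The solution $q\in\mathcal T$ of $j^2*q=\Gamma$ satisfies $\|q-\Gamma\|_\Gamma\le1$, so $0\le q\le2$. Thus, in the interior of $E_4$,
\[
G_0(y)=\int\Phi_\varphi(y)^2q(\varphi)\,d\varphi,\quad\Phi_\varphi(y)=j\Big(\arccos\frac y{4R}-\varphi\Big),
\]
where $\arccos$ acts on each coordinate.

\underline{\textbf{Part 3 of Proof:}} We replace $\Phi_\varphi$ by a polynomial. For complex $|w|<1$, $\arccos w$ is holomorphic and
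\[
|e^{\pm\mathrm i\arccos w}|=|w\pm\mathrm i\sqrt{1-w^2}|<3.
\]
The degree of $j$ is at most $C_AD$, and its Fourier coefficients are bounded by one. So $\Phi_\varphi$ is holomorphic and bounded by $e^{C_AD}$ on the polydisc of radius $4R$.

Let $\tilde\Phi_\varphi$ be its Taylor polynomial of degree $D'$. Cauchy's estimates give $\|\Phi_\varphi\|_R\le e^{C_AD}$ and $\|\Phi_\varphi-\tilde\Phi_\varphi\|_R\le e^{C_AD}2^{-D'}$. The polynomial $\Sigma=\int\tilde\Phi_\varphi^2\,q\,d\varphi$ is SOS, and
\[
\|G_0-\Sigma\|_R\le e^{C_AD}2^{-D'}\le\eta
\]
once $D'$ is a sufficiently large multiple of $D$, depending on $A$. By Lemma~\ref{lem:absorb}, $G=\Sigma+(\eta+G_0-\Sigma)\in\Q_{C_AD}$.
\end{proof}

\subsection{Averages Of Local Inequalities Have Certificates}
For constants $\kappa_1,\kappa_2>0$ to be chosen, set
\begin{equation}\label{param}
\beta=\kappa_1\frac d{\log d},\qquad\delta=\kappa_2\frac{\log^2d}d.
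\end{equation}
Until $\kappa_1,\kappa_2$ are fixed, the constants $C$ do not depend on them, although the meaning of ``$d$ large'' may. Let $\rho$ be the diameter of $E_6$, and define
\[
k(z)=\beta^Np_{2\beta\rho}(|z|/\rho)^2.
\]
This is the square of a polynomial in $z$, and $\deg k\le C\kappa_1d$. Moreover, $k(z)\le4\beta^Ne^{-4\beta|z|}$ for $|z|\le\rho$, and $k(z)\ge\beta^N/4$ for $|z|\le1/(48\beta)$.

Suppose $\omega>0$ and $\log\omega$ is $2\beta$-Lipschitz on $E_6$. Then for large $d$, all $y\in E_4$ and all integers $i\ge0$,
\begin{align}
\int_{E_5}k(y-y')\omega(y')\,dy'&\ge\omega(y)/C,\label{low}\\
\int_{E_6}k(y-y')|y-y'|^i\omega(y')\,dy'&\le C\,i!\,\beta^{-i}\omega(y).\label{mom}
\end{align}
For~\eqref{mom}, integrate $4\beta^N|z|^ie^{-2\beta|z|}$ in polar coordinates and use $(i+N-1)!\le2^{i+N}i!\,(N-1)!$.

\begin{lem}\label{lem:avg}
Fix $C_0\ge1$, and allow constants to depend on it. We can choose $\kappa_1,\kappa_2$ so that the following hold for large $d$.
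\begin{enumerate}
\item Let $\omega$ be as above. Let $\pi_{y'}(y,u)$, $y'\in E_6$, be a measurable family of polynomials with $\deg\pi_{y'}\le C_0$ and $\|\pi_{y'}\|_R\le C_0$. Suppose that for almost every $y'$ with $\dist(y',\K)<2\delta$,
\begin{equation}\label{local}
\pi_{y'}(y,u)\ge(C_0+2)\delta-C_0|y-y'|\ \text{ on }\K\times U.
\end{equation}
Then
\[
\int_{E_6}k(y-y')\omega(y')\pi_{y'}(y,u)\,dy'-\frac\delta C\min_{E_4}\omega\in\Q_d.
\]
\item Every polynomial $G(y)$ with $\deg G\le2\deg k$ and $0<\max_{E_4}G\le3\min_{E_4}G$ belongs to $\Q_d$. Also $2\deg k\le d$.
\end{enumerate}
\end{lem}
\begin{proof}
Statement 2 follows from Prop.~\ref{prop:ratio} when $\kappa_1$ is small. For Statement 1, write $z=y-y'$, $s=|z|^2/\delta^2$ and $q=\lceil\log d\rceil$. Call $y'$ \emph{near} if $\dist(y',\K)<2\delta$, and \emph{far} otherwise.

For near $y'$, write
\[
\pi_{y'}=\big[\pi_{y'}-\delta+C_0\delta s\big]+\delta-C_0\delta s.
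\]
Since $|z|\le\delta+\delta s$, the bracket is at least $\delta$ on $\K\times U$. Its degree is bounded, and its norm is at most $C/\delta$. By Theorem~\ref{thm:ZG}, it has a certificate of degree at most $C\delta^{-1}\log^2(2/\delta)\le Cd/\kappa_2$.

For far $y'$, put $C_1=C_0+2$ and write
\[
\pi_{y'}=\big[\pi_{y'}-\delta+C_1\big]+C_1\big[s^q-1\big]+\delta-C_1s^q.
\]
The first bracket is at least $1$ on $\K\times U$, so Theorem~\ref{thm:ZG} certifies it in bounded degree. Next, $s-1\ge3$ on $\K$ and $\|s-1\|_R\le C/\delta^2$, so $s-1\in\Q_{Cd/\kappa_2}$ by the same theorem. Because $s$ is SOS,
\[
s^q-1=(s-1)(1+s+\dots+s^{q-1})\in\Q_{Cd/\kappa_2+2q}.
\]

Multiply these identities by $k(z)\omega(y')$ and integrate. The brackets contribute an element of $\Q_{C(\kappa_1+1/\kappa_2)d+2q}$. What remains is a polynomial that does not depend on $u$:
\[
G(y)=\int_{E_6}k(z)\omega(y')\big(\delta-C_0\delta s\,\mathbf 1_{\rm near}-C_1s^q\,\mathbf 1_{\rm far}\big)dy'.
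\]
Let $y\in E_4$. By~\eqref{low} and~\eqref{mom}, the first term lies between $\delta\omega(y)/C$ and $C\delta\omega(y)$. The other two terms have total magnitude at most
\[
C\omega(y)\Big(\frac\delta{(\beta\delta)^2}+\Big(\frac{2q}{\beta\delta}\Big)^{2q}\Big).
\]
We have $\beta\delta=\kappa_1\kappa_2\log d$. If $\kappa_1\kappa_2\ge6$, then $2q/(\beta\delta)\le1/e$ for large $d$, and the last power is at most $d^{-2}$. So both terms are $o(\delta)\omega(y)$, and
\[
\delta\omega/C\le G\le C\delta\omega\quad\text{on }E_4.
\]
Thus $G-\frac12\min_{E_4}G$ satisfies~\eqref{ratio} with rate $2\beta$ and $A\le C$. By Prop.~\ref{prop:ratio}, it lies in $\Q_{C(\kappa_1d+q)}$. Choosing first $\kappa_1$ small and then $\kappa_2$ large makes all the degrees at most $d$.
\end{proof}

\subsection{Existence Of Feasible Points Close To The Penalized VF}
\begin{prop}\label{prop:feas}
There are $C$ and $d_0$ such that the following hold for all $d\ge d_0$ and $M\ge1$, with $\eps_d=\log^2d/d$.
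\begin{enumerate}
\item If $1\le\lambda\le d/(CM\log d)$, then~\eqref{prog} has a feasible point $X'$ with
\[
Z_d^TX'Z_d\ge C^{-1}e^{\lambda(V_M-g-CM\eps_d)}\quad\text{on }\K.
\]
\item Some polynomial $P'$ satisfying~\eqref{JPset} has $P'\ge V_M-CM\eps_d$ on $\K$.
\end{enumerate}
\end{prop}
\begin{proof}
Take $v$ and $L$ from Lemma~\ref{lem:v} with $r=2\delta$. For a constant $C_0$ specified below, set
\[
\tilde v=v+(C_0+2)L\delta\,(t-T).
\]
For large $d$, $\tilde v$ is $2L$-Lipschitz and vanishes at $t=T$. Hence $|\tilde v|\le CL$ on $E_6$. Also
\begin{equation}\label{vt}
g+\tilde v\ge V_M-CM\delta\quad\text{on }\K.
\end{equation}
Fix a smooth $\zeta:\R^N\to[0,1]$, supported in $E_6$ and equal to one on $E_5$. Consider the two families
\begin{align*}
L\pi_{y'}&=F(y,u)^T(\zeta\nabla\tilde v+\lambda^{-1}\nabla\zeta)(y')+\zeta(y')a(y,u),\\
L\pi^0_{y'}&=F(y,u)^T\nabla(\zeta\tilde v)(y')+a(y,u).
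\end{align*}
For $\lambda\ge1$, their degrees and norms are bounded in terms of the data alone. For near $y'$, both right-hand sides equal
\[
F(y,u)^T\nabla v(y')+a(y,u)+(C_0+2)L\delta.
\]
At $y=y'$, the sum of the first two terms is nonnegative by Lemma~\ref{lem:v}. That sum is $CL$-Lipschitz in $y$. So a constant $C_0$ depending only on the data makes both families satisfy the hypotheses of Lemma~\ref{lem:avg}. Fix $C_0$, and then fix $\kappa_1,\kappa_2$ as in that lemma.

\underline{\textbf{Part 1 of Proof:}} Take the constant in the condition on $\lambda$ so large that $L\lambda\le\beta$. Then $\omega=e^{\lambda\tilde v}$ has a $2\beta$-Lipschitz logarithm. Define
\[
W(y)=\vartheta\int k(y-y')\zeta(y')\omega(y')\,dy',
\]
where $\vartheta>0$ is a constant. By~\eqref{low} and~\eqref{mom},
\begin{equation}\label{Wcomp}
\vartheta\omega/C\le W\le C\vartheta\omega\quad\text{on }E_4.
\end{equation}
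Since $\omega(\cdot,T)=1$, we can fix $\vartheta$, depending only on the data, so that $0\le W(x,T)\le1/4$ for $x\in[-4R,4R]^n$. Statement 2 of Lemma~\ref{lem:avg}, followed by substitution for $t$ and $u$, gives $\frac12-W(\cdot,T)\in\Q_d^\Omega$.

Integration by parts yields
\[
F^T\nabla W+\lambda aW=\vartheta\lambda L\int_{E_6}k(y-y')\omega(y')\pi_{y'}\,dy'.
\]
By Lemma~\ref{lem:avg}, this is a positive constant plus an element of $\Q_d$.

Being an integral of squares, $W$ has a Gram matrix $X_0\succeq0$ in the basis $Z_d$. The polynomials being squared have degree at most $d$ and are bounded by $2\beta^{N/2}$ on $[-1,1]^N$. Their coefficients are therefore at most $e^{Cd}$. Also $\omega\le e^{C\beta}$. Hence $\tr X_0\le e^{Cd}<d^d$ for large $d$.

Finally let $X'=X_0+\eta\,\mathrm{Id}$. This changes the two constrained polynomials by polynomials of degree at most $2d+C$, whose norms tend to zero with $\eta$. Both constraints have a positive constant to spare. By Lemma~\ref{lem:absorb}, $X'$ is feasible for small $\eta>0$. Statement 1 now follows from~\eqref{vt} and~\eqref{Wcomp}.

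\underline{\textbf{Part 2 of Proof:}} Let $m_0=\int_{|z|\le R}k(z)\,dz\ge1/C$, and define the polynomials
\begin{align*}
P_0(y)&=m_0^{-1}\int k(y-y')(\zeta\tilde v)(y')\,dy',\\
b(y)&=1-m_0^{-1}\int_{E_6}k(y-y')\,dy'.
\end{align*}
On $E_4$, the decay of $k$ gives $|b|\le Ce^{-\beta R}$. Together with~\eqref{mom} for $\omega=1$, this gives $|P_0-\tilde v|\le CL/\beta\le L\delta/2$ for large $d$. So $L\delta-P_0(\cdot,T)\in\Q_d^\Omega$ by Statement 2 of Lemma~\ref{lem:avg}. Next,
\[
F^T\nabla P_0+a=m_0^{-1}L\int_{E_6}k(y-y')\pi^0_{y'}\,dy'+ba.
\]
By Lemma~\ref{lem:avg}, the first term is $L\delta/C$ plus an element of $\Q_d$. For the second term, let $C_2=\|a^2\|_R$ and use
\begin{align*}
2ba+\frac{1+C_2}{d^2}={}&\Big(db+\frac ad\Big)^2+d^2(d^{-4}-b^2)+\frac{C_2-a^2}{d^2}.
\end{align*}
The right side lies in $\Q_d$, by Statement 2 of Lemma~\ref{lem:avg} and by Lemma~\ref{lem:absorb}. Since $d^{-2}=o(\delta)$, we obtain $F^T\nabla P_0+a\in\Q_d$. Therefore $P'=g+P_0-L\delta$ satisfies~\eqref{JPset}, and~\eqref{vt} gives the lower bound.
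\end{proof}

\section{A Family Of SOS Problems Whose Solutions Converge At Every Point}
We can now prove the main result.

\begin{thm}\label{thm:main}
For every polynomial OCP there are constants $C$ and $d_0$ with the following property. Let $d\ge d_0$, $M\ge1$ and
\[
CM\le\ell\le\frac d{\log d},\qquad\lambda=\frac d{\ell\log d}.
\]
Then Problem~\eqref{prog} has solutions. For every solution, the function $S_d$ in~\eqref{Sd} satisfies~\eqref{diss} and
\begin{equation}\label{main}
V_M-C\ell\,\frac{\log^2d}d\le S_d\le V_\infty\le V\quad\text{on }\K.
\end{equation}
\end{thm}
\begin{proof}
Prop.~\ref{prop:feas} provides a feasible $X'$, and the trace bound makes the supremum finite. Hence solutions exist. The upper bound is Lemma~\ref{lem:sub}. By Lemma~\ref{lem:center} and Prop.~\ref{prop:feas},
\[
S_d\ge V_M-CM\eps_d-\lambda^{-1}\log(Ce^2\nu)\quad\text{on }\K.
\]
Since $\nu\le(d+1)^N$, the last term has magnitude at most $C\ell\eps_d$.
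\end{proof}

\subsection{The Functions And Their Sublevel Sets Converge Without Further Assumptions}
\begin{cor}\label{cor:point}
For any polynomial OCP, let $\ell=\ell_d\to\infty$ with $\ell_d\log^2d/d\to0$, for example $\ell_d=\log d$. Then:
\begin{enumerate}
\item $S_d(y)\to V_\infty(y)$ for every $y\in\K$, including points where $V_\infty$ is infinite.
\item The convergence is uniform on every compact subset of $\K$ on which $V_\infty$ is finite and continuous.
\item Let $\Lambda\subseteq\Omega$ be compact, $t\in[0,T]$ and $\gamma\in\R$. The sets $\Lambda_d=\{x\in\Lambda:S_d(x,t)\le\gamma\}$ contain $\Lambda_\infty=\{x\in\Lambda:V_\infty(x,t)\le\gamma\}$ and converge to it both in volume and in the Hausdorff metric. If $\Lambda_\infty$ is empty, so is $\Lambda_d$ for large $d$.
\end{enumerate}
\end{cor}
\begin{proof}
For each fixed $M\ge1$,~\eqref{main} gives $V_M-1/M\le S_d\le V_\infty$ on $\K$ for all large $d$. The continuous functions $V_M-1/M$ increase to $V_\infty$. This proves Statement 1, and Dini's theorem gives Statement 2.

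The compact sets $\{x\in\Lambda:V_M(x,t)\le\gamma+1/M\}$ decrease to $\Lambda_\infty$, and each contains $\Lambda_d$ for large $d$. Statement 3 follows from compactness and from continuity of Lebesgue measure.
\end{proof}

\subsection{Convergence Is Uniform When The Penalty Is Exact}
\begin{cor}\label{cor:rate}
Suppose $V_M=V$ on a nonempty set $\A\subseteq\K$ for some $M\ge1$. This holds with $\A=\Lambda\times[0,T]$ under (R), and with $\A=\K$ under (I). Fix $\ell\ge CM$. Then, for large $d$,
\begin{equation}\label{rate}
0\le V-S_d\le C\ell\,\frac{\log^2d}d\quad\text{on }\A.
\end{equation}
Moreover, let $P_d$ minimize the convex function $P\mapsto\sup_\A(S_d-P)$ over~\eqref{JPset}, to within $1/d$. Then~\eqref{rate} also holds for the polynomial $P_d$.
\end{cor}
\begin{proof}
The first claims follow from Theorem~\ref{thm:main} and Lemma~\ref{lem:exact}. With $P'$ from Prop.~\ref{prop:feas},
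\[
\sup_\A(S_d-P_d)\le\sup_\A(V-P')+1/d\le CM\eps_d+1/d.
\]
Add this to~\eqref{rate}. Finally, $P_d\le V$ by Lemma~\ref{lem:sub}.
\end{proof}

Under (R), we thus obtain polynomials that are feasible for the program of~\cite{JP} and converge uniformly. One such sequence converges in the weighted $L^1$ norm for all integrable weights at once. If the threshold $CM$ is unknown, the choice $\ell_d=\log\log d$ gives~\eqref{rate} for large $d$, at the cost of that extra factor.

\section{A Performance Bound On Controllers Constructed From The Solution}\label{sec:ctrl}
Let $\tau=T/\lceil\sqrt d/\log d\rceil$ and $t_i=i\tau$. At time $t_i$ the controller measures the state $x_i$. On $[t_i,t_{i+1})$ it applies a constant input
\begin{equation}\label{ctrl}
u_i\in\arg\min_{u\in U}\Big\{\int_{t_i}^{t_{i+1}}c(\xi_u,u,s)\,ds+S_d(\xi_u(t_{i+1}),t_{i+1})\Big\},
\end{equation}
where $\xi_u$ is the trajectory from $(x_i,t_i)$ under the constant input $u$.

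\begin{thm}\label{thm:ctrl}
Suppose (R) holds, and fix $\ell$ as in Theorem~\ref{thm:main} with $M=1$. For large $d$ and every $x_0\in\Lambda$, the input $\mathbf u_d$ produced by~\eqref{ctrl} is admissible, and
\[
0\le J((x_0,0),\mathbf u_d)-V(x_0,0)\le C\ell\,\frac{\log d}{\sqrt d}.
\]
\end{thm}
\begin{proof}
From any point $(x,t)$ reachable from $(x_0,0)$, every input is admissible by (R). So $V_1=V$ at such points, and $0\le V-S_d\le\eps:=C\ell\eps_d$ there.

Take an input $\mathbf u$ that is $\tau^2$-optimal from $(x_i,t_i)$. Let $\phi(x)=J((x,t_{i+1}),\mathbf u)$ be the cost of its tail from the state $x$. By the variational equations, the first two derivatives of $\phi$ are bounded on bounded sets, uniformly in $\mathbf u$. Taylor expansion gives
\begin{align*}
J((x_i,t_i),\mathbf u)&\ge\phi(x_i)+\int_{t_i}^{t_{i+1}}H(\mathbf u(s))\,ds-C\tau^2,\\
H(u)&:=c(x_i,u,t_i)+\nabla_x\phi(x_i)^Tf(x_i,u).
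\end{align*}
Let $u^*$ minimize $H$ over $U$. The same expansion for the constant input $u^*$ shows that
\[
\int_{t_i}^{t_{i+1}}c(\xi_{u^*},u^*,s)\,ds+\phi(\xi_{u^*}(t_{i+1}))\le V(x_i,t_i)+C\tau^2.
\]
At reachable points, $S_d(\cdot,t_{i+1})\le V(\cdot,t_{i+1})\le\phi$. So the minimum in~\eqref{ctrl} is at most $V(x_i,t_i)+C\tau^2$, and
\[
\int_{t_i}^{t_{i+1}}c\,ds+V(x_{i+1},t_{i+1})\le V(x_i,t_i)+C\tau^2+\eps
\]
along the closed loop. Summing over $i$ bounds the loss by $T(C\tau+\eps/\tau)$.
\end{proof}

\section{Example: The Rate Is Optimal Up To Logarithms}
\begin{ex}
Let $\Omega=U=\Lambda=[-1,1]$, $T=1$, $f=0$, $g=0$ and $c=xu$. Condition (R) holds, and $V(x,0)=-|x|$. By Bernstein's theorem on $|x|$~\cite{DL}, every polynomial of degree at most $2d$ has uniform error at least $1/(Cd)$.

The same is true of $\lambda^{-1}\log W$, for large $d$, any $0<\lambda\le d/\log d$ and any positive polynomial $W$ of degree at most $2d$. To see this, let $\eps$ be the uniform error at $t=0$. We may assume $\eps\le1/d$. Then $\lambda\eps\le1$, and
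\[
|W(x,0)-e^{-\lambda|x|}|\le2\lambda\eps\quad\text{on }[-1,1].
\]
The function $e^{-\lambda|x|}+\lambda|x|$ has a $\lambda^2$-Lipschitz derivative. By Jackson's theorem~\cite{DL}, it is within $C\lambda^2/d^2$ of a polynomial of degree $2d$. Subtracting, we approximate $|x|$ by such a polynomial to within $2\eps+C/(d\log d)$. Bernstein's theorem now forces $\eps\ge1/(Cd)$.
\end{ex}

\section{Conclusion}
Maximizing the determinant of a Gram matrix gives lower bounds that converge to the relaxed VF at every point, for every polynomial OCP with compact constraint sets. Under the hypothesis of~\cite{JP}, or an inward pointing condition, they converge uniformly to the VF at the rate $O(\log^2d/d)$. We do not know whether the factor $\log^2d$ is necessary for~\eqref{prog}. Our constants are not explicit, and we have not tested the method numerically. Since $W_d$ ranges over values exponential in $\lambda$, an implementation will need careful scaling or extended precision.

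\section*{Appendix: Auxiliary Results}
We collect three known results, in the notation of this paper.

\begin{thm}[{Static degree bound~\cite[Thm.~1.1]{ZG}}]\label{thm:ZG}
For every $D$ there is $C_D$ with the following property. If $p(y,u)$ has degree at most $D$, $\|p\|_R\le1$, and $p\ge\eps>0$ on $\K\times U$, then $p\in\Q_d$ for all $d\ge C_D\,\eps^{-1/2}\log^2(2/\eps)$.
\end{thm}
The theorem in~\cite{ZG} covers every Archimedean quadratic module and uses a supremum norm on a box. For fixed $D$, that norm is equivalent to $\|\cdot\|_R$.

\begin{lem}[{Absorption of small polynomials, cf.~\cite[Lemma~3.1]{ZG}}]\label{lem:absorb}
Every polynomial $p(y,u)$ satisfies $\|p\|_R+p\in\Q_{\deg p+C}$.
\end{lem}
\begin{proof}
Let $z=(y,u)/R$. By Putinar's theorem, $1-z_i^2\in\Q_C$ for each $i$. Telescoping gives $1-z^{2\alpha}\in\Q_{2|\alpha|+C}$. Split $\alpha=\alpha'+\alpha''$ with $|\alpha'|,|\alpha''|\le(|\alpha|+1)/2$. Then
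\[
2(1\pm z^\alpha)=(z^{\alpha'}\pm z^{\alpha''})^2+(1-z^{2\alpha'})+(1-z^{2\alpha''}).
\]
Sum these identities over the monomials of $p$.
\end{proof}

\begin{thm}[Neighboring feasible trajectories~\cite{BFV}]\label{thm:BFV}
Under (I) there is $M_0$ with the following property. For each $y\in\K$ and each input $\mathbf u$, with truncated trajectory $\xi$, there is an admissible input $\mathbf u'$ such that
\[
J(y,\mathbf u')\le J(y,\mathbf u)+M_0\max_s\dist(\xi(s),\Omega).
\]
\end{thm}
This is the linear $L^\infty$ estimate of~\cite{BFV}, applied to the truncated system with the accumulated cost appended as a state and with constraint set $\Omega\times\R$. We use it only for the statements that assume (I).

\end{document}
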